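# Sampling under one-sided guidance: the finite-class rate in all parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, the worst-case cost of sampling from an unknown member of a known class of $M$ distributions on $n$ bits, given a guide with one-sided safety factor $R$ and stopped reciprocal capacity $C$. With $G=RC$ and error $\delta$, the rate is $\min\{M,\sqrt{GnM},Gn\sqrt{\log M}/\delta,Gn^2/\delta\}$, provided $R,C\ge 9/4$, $\delta\le1/16$, and $n\ge2\log_2(G/\delta^2)$. At fixed error, $O(Gn\sqrt{\log M})$ queries suffice. This extends Mausberg's pointwise characterization to the weaker model and closes the fixed-error gap left open there. The sampler needs only two inequalities on prefix-free sets. If accuracy is instead assumed separately at each depth, the fixed-error complexity rises to $\Theta(\min\{M,n^2\})$.

## 1 Introduction

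Must a guide be accurate at every prefix before a sampler can learn from it? For pointwise accurate guides, Golowich, Moitra, and Rohatgi [1] sample from a class of size $M$ with $\tilde O(n\sqrt{\log M})$ queries. They ask whether accuracy on average is enough [1, Section 1.4]. Mausberg [2, Theorem 1.1] showed that the pointwise rate is $\min\{M,n\sqrt{\log M},n^2\}$ up to logarithms, at factor $9/4$ and error $1/16$. For guides that are only safe and of bounded capacity, the upper bound in [2, Section 6] has $n\log M$ in place of $n\sqrt{\log M}$. We close this gap and determine the dependence on the error and on both reliability parameters.

A weak guide can report large values in a region of little target mass, and a learner that trusts these reports may lose the target. Our sampler discards a small fraction of a particle's weight whenever the guide surprises the learner. In expectation, the discarded weights form a mixture of prefix-free sets, on which the guide is nearly reliable. This limits how much misleading evidence the learner can receive.

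### 1.1 Model

We use the model of [2]. A class $\mathcal F$ of at most $M\ge2$ distributions on $\{0,1\}^n$ is known, and the target $\mu\in\mathcal F$ is hidden. For a prefix $u$, let $\mu(u)$ be the mass of its extensions. The sampler queries a fixed guide $h:\{0,1\}^{\le n}\to\mathbb R_{\ge0}$ with

$$h(\emptyset)=1,\qquad h(x)=\mu(x)\quad(|x|=n). \tag{1}$$

Only guide queries are charged, and a *cap* bounds their number on every execution. The error is the total variation distance between $\mu$ and the unconditional output law.

A *cut* is a prefix-free set $A$. We write $h(A)=\sum_{u\in A}h(u)$, and likewise $\mu(A)$. A guide is *safe* with parameters $R,C$ if

$$h\le R\mu,\qquad \sum_{u\in A}\frac{\mu(u)^2}{h(u)}\le C\quad\text{for every cut }A. \tag{2}$$

Here $0/0=0$, and any other ratio with zero denominator is infinite. The largest cut sum is the *stopped capacity*. A pointwise factor-$R$ guide, one with $\mu/R\le h\le R\mu$, is safe with $C=R$.

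Let $Q_{\rm safe}$ be the least cap that achieves error $\delta$ for all targets and safe guides, maximized over classes of size at most $M$. We have $Q_{\rm safe}\le M-1$, because querying a leaf on which two candidates disagree removes at least one of them. Logarithms without a base are natural. Implicit constants are absolute unless a subscript says otherwise.

### 1.2 Safe guidance

**Theorem 1.1 (Safe characterization).** *Let $R,C\ge9/4$, $0<\delta\le1/16$, $G=RC$, and $n\ge2\log_2(G/\delta^2)$. Put*

$$K=\min\left\{M,\ \sqrt{GnM},\ \frac{Gn\sqrt{\log M}}{\delta},\ \frac{Gn^2}{\delta}\right\},\qquad \Lambda=\log\frac{Gn}{\delta}.$$

*For absolute constants $c_0,c_1>0$,*

$$\frac{c_0K}{\Lambda\log(1/\delta)}\le Q_{\rm safe}\le c_1K\Lambda^7. \tag{3}$$

*Moreover, for every $n\ge1$,*

$$Q_{\rm safe}\le c_1\,\frac{Gn}{\delta}\,\min\{\sqrt{\log M},\,n\}\,\log^4\frac1\delta. \tag{4}$$

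**Corollary 1.2 (Fixed error).** *Under the same assumptions, let $K_0=\min\{M,Gn\sqrt{\log M},Gn^2\}$. Then*

$$\Omega\big(K_0/\log(Gn)\big)\le Q_{\rm safe}\le O_\delta(K_0).$$

*Both bounds hold for pointwise factor-$R$ guides, with $G=R^2$. They also hold when $h\le R\mu$ in (2) is weakened to $h(A)\le R$ for every cut $A$.*

For $M=\lfloor e^n\rfloor$ and fixed $R,C,\delta$, the cap is $O(n^{3/2})$. The corresponding bounds in [2] are $O(n^2)$ for safe guides and $O(n^{3/2}\log n)$ for pointwise guides. For varying parameters, (4) improves the caps $\tilde O(Gn\log M/\delta^2)$ and $O(Gn^2/\delta^3)$ of [2, Appendices A and C].

Section 2 proves (4), and Section 3 gives the $\sqrt{GnM}$ bound. Section 4 and Appendix A contain the lower bounds. Section 5 shows that the conditions on cuts cannot be replaced by conditions on single depths.

## 2 Learning under a cut condition

For $R,S\ge1$, call $h$ an *$(R,S,\varepsilon)$-guide* if it satisfies (1) and, for every cut $A$,

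$$h(A)\le R\big(\mu(A)+\varepsilon\big),\qquad \mu(A)\le S\,h(A)+\varepsilon. \tag{5}$$

**Theorem 2.1 (Robust sampling).** *For $0<\varepsilon\le1/224$, some sampler has error at most $113\varepsilon$ on every $(R,S,\varepsilon)$-guide and cap*

$$O\big(RS\,n\min\{\sqrt{\log M},n\}\log^4(1/\varepsilon)\big).$$

If the stopped capacity is at most $C$, Cauchy–Schwarz gives

$$\mu(A)\le\sqrt{C\,h(A)}\le (C/\varepsilon)\,h(A)+\varepsilon. \tag{6}$$

A safe guide is therefore an $(R,C/\varepsilon,\varepsilon)$-guide for every $0<\varepsilon\le1$. Taking $\varepsilon=\delta/113$ proves (4).

The sampler repeats a trial with the following guarantee.

**Proposition 2.2 (One trial).** *For $0<\varepsilon\le1/2$, there is a procedure with cap*

$$O\big(RS\,n\min\{\sqrt{\log M},n\}\log^3(1/\varepsilon)\big)$$

*that outputs a leaf or fails. On every $(R,S,\varepsilon)$-guide it outputs $x$ with probability $\mu(x)s(x)/2$, for a function $s$ satisfying*

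$$0\le s\le1,\qquad \sum_x\mu(x)(1-s(x))\le112\varepsilon. \tag{7}$$

*For any given leaf $x$, a coin with success probability $s(x)$ can be flipped within the same cap.*

*Proof of Theorem 2.1.* Run $3\lceil\log_2(1/\varepsilon)\rceil$ independent trials. Return the first output, or a fixed string if there is none. Each trial succeeds with probability at least $1/4$, so all fail with probability at most $\varepsilon$. The law of a successful output is pointwise at least $\mu s$, and hence within $112\varepsilon$ of $\mu$. ∎

### 2.1 Trimmed candidates

For $\phi\in\mathcal F$, define

$$\phi^\circ(u)=\phi(u)\,\mathbf 1\{\phi(v)\le2Sh(v)\text{ for all }v\preceq u\}.$$

This value is known once $h$ has been queried along the path to $u$. It satisfies

$$\phi^\circ(\emptyset)=1,\qquad \phi^\circ(u0)+\phi^\circ(u1)\le\phi^\circ(u),\qquad \phi^\circ\le2Sh. \tag{8}$$

**Lemma 2.3 (Fractional cuts).** *The leaves satisfy $\sum_x\mu^\circ(x)\ge1-2\varepsilon$. If $\rho\ge0$ and $\sum_{u\preceq x}\rho(u)\le1$ for every leaf $x$, then*

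$$\frac1R\sum_u\rho(u)h(u)\le\sum_u\rho(u)\mu^\circ(u)+3\varepsilon. \tag{9}$$

*Proof.* The minimal prefixes with $\mu(v)>2Sh(v)$ form a cut $B$. By (5), $\mu(B)\le\mu(B)/2+\varepsilon$, so $\mu(B)\le2\varepsilon$. Trimming affects only members of $B$ and their extensions. Thus every cut $A$ has $\mu(A)\le\mu^\circ(A)+2\varepsilon$. This proves the first claim, and with (5) it gives $h(A)/R\le\mu^\circ(A)+3\varepsilon$.

Draw $t$ uniformly from $[0,1)$, and let $A$ consist of the prefixes $u$ with $\sum_{v\prec u}\rho(v)\le t<\sum_{v\preceq u}\rho(v)$. This set is a cut, and it contains $u$ with probability $\rho(u)$. Averaging proves (9). ∎

### 2.2 The trial

Set

$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad r=\min\{n,\lceil\sqrt{\log M}\,\rceil\},\qquad L=\lceil80RS\rceil,\qquad P=432J^2r.$$

The *checkpoints* are depth $n$ and the smaller positive multiples of $\lceil n/r\rceil$. There are at most $r$ of them.

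A particle $(u,w)$ is a prefix with a positive weight. Its *load* under $\phi$ is $w\phi^\circ(u)$. The trial starts with a pool of $P$ copies of $(\emptyset,1)$. It also keeps positive scores $\omega(\phi)$, with normalization $\pi$. Put

$$\eta(u)=\sum_\phi\pi(\phi)\phi^\circ(u)\quad\text{if }r<n,\qquad\qquad \eta\equiv0\quad\text{if }r=n.$$

While the pool contains a nonleaf, the trial performs the following *scan*, during which $\eta$ is fixed.

1. Remove a particle $(u,w)$ of least depth. If $Lw\eta(u)>1$, *split* it: retain weight $w=1/(L\eta(u))$ and return the excess to the pool as a particle at $u$.
2. Query both children $v$ of $u$. Call $v$ *flagged* if $2Sh(v)>L\eta(v)$. Keep $v$, with weight $w/p_v$, with probability
$$p_v=\min\big\{1,\ w\max\{L\eta(v),2Sh(v)\}\big\}.$$
The two choices are mutually exclusive if neither child is flagged, and independent otherwise.
3. If no child is kept, end without output. If a flagged child is kept, end with an *alarm* and output all kept children. Otherwise one unflagged child is kept. If it lies at a checkpoint, end with a *completion* and output it. If not, repeat step 2 from that child.

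On every entry to step 2 we have $Lw\eta(u)\le1$. By (8), an unflagged child then has $p_v=Lw\eta(v)$, and these probabilities sum to at most one. The exclusive choice is therefore possible. Every kept child $(v,w')$ satisfies

$$w'\eta(v)\le\frac1L,\ \text{ with equality if $v$ is unflagged};\qquad \frac{w'h(v)}{R}\ge\frac1{2RS}\ge\frac{40}L\ \text{ if $v$ is flagged}. \tag{10}$$

Every load is at most one. Indeed, a child with $p_v=1$ has no larger load than its parent, and a child with $p_v<1$ has load at most $2Sw'h(v)\le1$.

For a scan, let $a(\phi)\le1$ be the load retained in step 1, and let $b(\phi)$ be the total load of its outputs. Thus $b\le2$ for an alarm and $b\le1$ for a completion. After the scan, multiply $\omega(\phi)$ by

$$1+\tfrac12\,b(\phi)\mathbf 1_{\rm alarm}-\tfrac1{16}\big(a(\phi)+b(\phi)\mathbf 1_{\rm completion}\big). \tag{11}$$

The positive term rewards candidates that explain an alarm. The negative term penalizes candidates whose large predictions cause many scans.

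The scans are grouped into phases $j=0,\dots,J-1$. Each phase begins by resetting $\omega\equiv1$ and ends at its $5LPr$-th alarm. The output of a completion enters the pool unchanged. The outputs of an alarm in phase $j$ enter after a fraction

$$\theta_j=2^{j-J}/r\le1/2$$

of their weight has been *discarded*.

The trial aborts and fails if phase $J-1$ ends or if $112JLPr$ scans have been made. Otherwise it finishes with only leaves in the pool. Let $W(x)$ be the final weight at $x$, with $W\equiv0$ after an abort, and let $\Sigma=\sum_xW(x)\mu(x)$. These quantities are known by (1). The trial outputs $x$ with probability

$$\frac{W(x)\mu(x)}{\max\{2P,\Sigma\}} \tag{12}$$

and fails with the remaining probability.

A scan costs at most $2\lceil n/r\rceil\le4n/r$ queries. The trial therefore has cap $448JLPn=O(RS\,nrJ^3)$, as required.

### 2.3 Counting scans

Fix the target and the guide. Let $Z_t$ be the total load of the pool under $\mu$ after $t$ scans, so $Z_0=P$. Let $\tau$ be the first time at which $Z_t>2P$ or the trial ends. This stopping time is used only in the analysis. For $t\le\tau$ we have $Z_t\le2P+2\le3P$.

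**Lemma 2.4 (Phase bounds).** *Consider the scans up to time $\tau$. The sum of $b(\mu)$ over all completions is at most $3Pr$. In any one phase, let $X$ be the sum of $b(\mu)$ over alarms, and let $N$ be the number of splits plus the number of completions. Then*

$$X+\frac N{2L}\le50Pr. \tag{13}$$

*Moreover, $\tau<112JLPr$.*

*Proof.* The least depth in the pool never decreases. Fix a checkpoint, and consider the last scan up to $\tau$ that starts at a smaller depth. After this scan, all outputs at that checkpoint are in the pool together. Their load is therefore at most $3P$. Summing over checkpoints proves the first claim.

If $r=n$, then $\eta\equiv0$, so there are no splits or completions. Every depth is a checkpoint, and every output keeps at least half its weight. The same argument gives $X\le6Pr$.

Suppose $r<n$, and let $V\le5LPr$ be the number of alarms in the phase. By (10), the $\pi$-average of $b$ is at most $2/L$ at an alarm and equals $1/L$ at a completion. The $\pi$-average of $a$ equals $1/L$ at a split. Apply $1+z\le e^z$ to the total score, which starts at most at $M$. The final score of the target satisfies

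$$\log\omega(\mu)\le\log M+\frac VL-\frac N{16L}. \tag{14}$$

For a lower bound, use $\log(1+y-z)\ge\log(1+y)+\log(1-z)\ge y/2-2z$ for $0\le y\le1$ and $0\le z\le1/8$. The load removed from the pool during the phase is at most its initial load plus the load of all outputs. Hence $\sum a(\mu)\le3P+X+3Pr$, and (11) gives

$$8\log\omega(\mu)\ge2X-(3P+X+3Pr)-3Pr\ge X-9Pr.$$

Combining this with (14), $8V/L\le40Pr$, and $8\log M\le8r^2\le Pr$ proves (13).

A scan without a split consumes a whole particle. New particles come only from the initial pool, completions, and alarms. Thus

$$\tau\le P+\sum_{\rm phases}(N+2V)\le P+110JLPr<112JLPr.\qquad∎$$

### 2.4 The output law

For a leaf $x$, let $Y_x$ be the total weight on prefixes of $x$, counting the pool, the particles being scanned, and all discarded weight. Splitting and discarding leave $Y_x$ unchanged. In step 2, a child receives expected weight $w$ if $p_v>0$, and weight zero otherwise. Therefore

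$$Y_x\text{ is a nonnegative supermartingale starting at }P,\text{ and a martingale if }\mu^\circ(x)>0. \tag{15}$$

The second assertion holds because $\mu^\circ(x)>0$ forces $h>0$ on every prefix of $x$.

Let $D(u)$ be the weight discarded at $u$ by time $\tau$.

**Lemma 2.5 (Discarded mass).** *We have $\mathbb E\sum_uD(u)\mu^\circ(u)\le103P\varepsilon$. The probability that phase $J-1$ ends by time $\tau$ is at most $1.06\,\varepsilon$.*

*Proof.* Let $k$ be the number of phases that have ended by time $\tau$, and put $U=(2^k-1)2^{-J}$. Each such phase has $5LPr$ alarms, and each alarm has a flagged output. By (10),

$$\frac1R\sum_uD(u)h(u)\ge\sum_{j<k}\theta_j\cdot5LPr\cdot\frac{40}L=200PU.$$

Lemma 2.4 also covers the unfinished phase, so

$$\sum_uD(u)\mu^\circ(u)\le\sum_{j\le k}50P\,2^{j-J}\le100PU+50P\varepsilon.$$

By (15) and optional stopping, $\rho=\mathbb ED/P$ satisfies the hypothesis of Lemma 2.3. Hence $200\,\mathbb EU\le100\,\mathbb EU+53\varepsilon$, that is, $\mathbb EU\le0.53\,\varepsilon$. The last display now gives the first claim. The second follows because $U\ge1/2$ when $k=J$. ∎

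**Lemma 2.6 (Overflow).** $\mathbb P(Z_\tau>2P)\le\varepsilon$.

*Proof.* Write $a_t,b_t$ for the values of $a(\mu),b(\mu)$ in scan $t$. The past determines $a_t$, and (8) gives $\mathbb E[b_t\mid\text{past}]\le a_t$. Also $Z_t-Z_{t-1}\le b_t-a_t$.

Let $\lambda=1/(216Jr)$. Since $0\le b_t\le2$, we have $e^{\lambda b_t}\le1+(\lambda+2\lambda^2)b_t$. It follows that

$$\exp\Big(\lambda Z_t-2\lambda^2\sum_{i\le t}a_i\Big)$$

is a supermartingale. By Lemma 2.4, $\sum_{i\le\tau}a_i\le P+3Pr+50JPr\le54JPr$. Optional stopping yields

$$\mathbb P(Z_\tau>2P)\le\exp(-\lambda P+108\lambda^2JPr)=e^{-J}\le\varepsilon.\qquad∎$$

*Proof of Proposition 2.2.* By (12), the trial outputs $x$ with probability $\mu(x)s(x)/2$, where

$$s(x)=\mathbb E\,\frac{2W(x)}{\max\{2P,\Sigma\}}.$$

Since $W(x)\le Y_x$, (15) gives $s(x)\le1$.

By (8), $\mu^\circ(u)\ge\sum_{x\succeq u}\mu^\circ(x)$. Evaluating $Y_x$ at time $\tau$, we obtain

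$$\mathbb EZ_\tau+\mathbb E\sum_uD(u)\mu^\circ(u)\ \ge\ \sum_x\mu^\circ(x)\,\mathbb EY_x\ \ge\ P(1-2\varepsilon).$$

Thus $\mathbb EZ_\tau\ge P(1-105\varepsilon)$. Lemmas 2.4–2.6 show that, outside an event of probability at most $2.06\,\varepsilon$, the trial finishes at $\tau$ without aborting and with $Z_\tau\le2P$. The exceptional event contributes at most $6.18P\varepsilon$ to $\mathbb EZ_\tau$. On its complement $\Sigma\ge Z_\tau$, so (12) produces an output with probability at least $Z_\tau/(2P)$. The trial therefore succeeds with probability at least $(1-112\varepsilon)/2$, which proves (7).

For the coin, fix $x$ and rerun the trial with altered choices. Before each random choice in step 2, the algorithm knows the probability $p_o$ of every outcome $o$ and the value $Y_x(o)$ it would produce. Choose $o$ with probability $p_oY_x(o)/Y_x$. These numbers sum to at most one by (15), and the coin fails with the leftover probability. The probability of each complete history is thereby multiplied by its final value of $Y_x/P$. At the end, declare success with probability

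$$\frac{W(x)}{Y_x}\cdot\frac{2P}{\max\{2P,\Sigma\}}\le1.$$

The overall success probability is $s(x)$, and the cap is unchanged. ∎

## 3 Small classes

The cost of a trial grows as $1/\varepsilon$. For a small class, it is cheaper to stop at a moderate $\varepsilon$ and to supply the missing mass by occasionally identifying the target.

**Theorem 3.1 (Square-root bound).** *For $n\ge1$, $R,C\ge1$, $G=RC$, and $0<\delta\le1/16$,*

$$Q_{\rm safe}=O\big(\sqrt{GnM}\,\log^7(M/\delta)\big).$$

**Lemma 3.2 (Occasional identification).** *For $0<p\le1/2$, there is a procedure with cap $O(pM+p^{-1}\log M)$ that behaves as follows. It returns a distribution $f$ that does not depend on its randomness. It then either announces $\mu$ correctly or abstains. If $\mu\ne f$, it announces with probability exactly $p$.*

*Proof.* Let $\mathcal V$ be the set of candidates consistent with the leaf answers so far. While some leaf has no value shared by more than $(1-p)|\mathcal V|$ members, query the first such leaf. This takes at most $p^{-1}\log M$ queries. Afterwards every leaf $x$ has a majority value $g(x)$, from which fewer than $p|\mathcal V|$ members differ. Return $f=g$ if $g\in\mathcal V$, and a fixed distribution otherwise. In either case, $\mu\ne f$ implies $\mu\ne g$.

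Choose a uniform subset of $\mathcal V$ of size $k=\lceil p|\mathcal V|\rceil$. For each chosen $\phi\ne g$, query a leaf at which $\phi$ differs from $g$. If an answer differs from $g$, fewer than $p|\mathcal V|$ candidates remain, and that many further queries identify $\mu$. If $\mu$ has been identified and was chosen, announce it with probability $p|\mathcal V|/k$. Otherwise abstain. A target $\mu\ne g$ is identified whenever it is chosen, so it is announced with probability $p$. ∎

*Proof of Theorem 3.1.* If $M<4Gn$, exact identification suffices. Otherwise let $2^I\ge2$ be the largest power of two not exceeding $\sqrt{M/(Gn)}$. For $1\le i\le I$, apply Proposition 2.2 with $\varepsilon=2^{-i}$ and $S=2^iC$, as (6) permits. Denote the resulting function by $s_i$. Trial $i$ and its coin each have cap $2^iq$, for some $q=O(Gn\log^4M)$.

A *round* builds a list of leaves, using fresh randomness for every call.

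1. For each $i\le I$, run trial $i$. If it outputs $x$, flip coins $s_1(x),\dots,s_{i-1}(x)$, and list $x$ if all fail.
2. Run Lemma 3.2 with $p=2^{-I}$. If it announces $\mu$, draw $2^{I-1}$ independent samples from $\mu$. For each sample $x$, flip coins $s_1(x),\dots,s_I(x)$ in order, stopping at the first success. List $x$ if all fail.
3. Delete the listed leaves with $h(x)=f(x)$. Then, with probability $1/2$, draw $x\sim f$ and list it if $h(x)=f(x)$.

Every leaf has expected multiplicity $\mu(x)/2$. If $\mu(x)=f(x)$, this follows from step 3. Otherwise $\mu\ne f$, and steps 1 and 2 contribute

$$\frac{\mu(x)}2\left(\sum_{i\le I}s_i(x)\prod_{j<i}(1-s_j(x))+\prod_{j\le I}(1-s_j(x))\right)=\frac{\mu(x)}2.$$

Step 1 costs at most $2^{I+2}q$. In step 2, a sample reaches coin $i$ with probability at most $112\cdot2^{1-i}$, by (7). Its cost thus has mean at most $224Iq$ and is never more than $2^{I+1}q$. It is listed with probability at most $112\cdot2^{-I}$.

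A sum $H$ of independent $[0,1]$-valued variables with $\mathbb EH\le m$ satisfies $\mathbb Ee^H\le e^{2m}$, and hence $\mathbb P(H>2m+t)\le e^{-t}$. Take $t=\log(8M/\delta)$. Except with probability $2e^{-t}$, the coins of step 2 cost at most $(112I+t)2^{I+1}q$, and at most $N=I+113+t$ leaves are ever listed. Let the round fail before it exceeds either limit. Otherwise output each entry of the final list with probability $1/N$, and fail with the remaining probability.

Even without the limits, the list has at most $I+2^{I-1}+1\le M$ entries. Imposing them reduces its expected length by at most $2Me^{-t}=\delta/4$. A round therefore outputs each $x$ with probability at most $\mu(x)/(2N)$, and succeeds with probability at least $(1-\delta/2)/(2N)$. Conditional on success, its output is within $\delta/2$ of $\mu$.

Return the first output of $\lceil4N\log(2/\delta)\rceil$ independent rounds, or a fixed string if all fail. The latter has probability at most $\delta/2$. Each round costs

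$$O\big(N2^Iq+2^{-I}M+2^I\log M\big)=O\big(N\sqrt{GnM}\log^4M\big).$$

Since $N=O(\log(M/\delta))$, the cap follows. ∎

## 4 Lower bounds

We assume the hypotheses of Theorem 1.1 throughout this section. Both constructions use a background and a set of $B\ell$ *locations* on $s+\ell$ bits, where $B=2^s$ and $U_s$ is uniform on $s$ bits:

$$\nu=U_s\otimes\delta_{0^\ell},\qquad x_{y,i}=y\,0^{i-1}1\,0^{\ell-i}\quad(y\in\{0,1\}^s,\ 1\le i\le\ell). \tag{16}$$

A prefix with $\nu(u)>0$ has $\nu(u)\ge1/B$. A prefix with $\nu(u)=0$ extends to at most one location.

### 4.1 A hidden atom

The first bound adapts [2, Theorem 3.6] to general $R$ and $C$. It uses the fact that $q$ adaptive equality tests guess a uniform key among $m$ with probability at most $(q+1)/m$ [2, Lemma 4.3]. Indeed, for a fixed seed, the run with all answers negative tests at most $q$ keys and names one more.

**Proposition 4.1.** $Q_{\rm safe}=\Omega(\min\{M,\sqrt{GnM},Gn/\delta\})$. *If $C=R$ and $\delta=1/16$, the hard guides are pointwise factor $R$.*

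*Proof.* Fix $\alpha\in[4\delta,1/4]$. Let $B=2^s$ be the largest power of two not exceeding $G/(8\alpha^2)$. Then $s\le n/2$, and we put $\ell=n-s$. Use $m=\min\{M,B\ell\}$ of the targets $(1-\alpha)\nu+\alpha\delta_x$, where $x$ is a location.

At a nonempty proper prefix with $\beta:=(1-\alpha)\nu(u)>0$, set $h(u)=R\beta$. Elsewhere set $h=\mu$. Then $h\le R\mu$. Also $\mu^2/h\le\mu$, except possibly at a modified ancestor of the atom. A cut contains at most one such ancestor. There $\beta\ge3/(4B)$, so

$$\frac{\mu(u)^2}{h(u)}=\frac{\beta+2\alpha}R+\frac{\alpha^2}{R\beta}\le\mu(u)+\frac C6.$$

The capacity is thus at most $1+C/6\le C$. If $C=R$ and $\delta=1/16$, then $\alpha=1/4$ and $B\le2R^2$. At these ancestors we then have $\mu/h\le(1+B/3)/R\le R$.

A query with $\nu(u)>0$ has a known answer, and every other query is at most one equality test. Accuracy forces $(q+1)/m\ge\alpha-\delta\ge3\alpha/4$. Also $q\ge1$, since two targets are at distance $\alpha>2\delta$. Hence

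$$q\ge\tfrac38\alpha m=\Omega(\min\{\alpha M,Gn/\alpha\}).$$

Take $\alpha$ to be the point of $[4\delta,1/4]$ nearest to $\sqrt{Gn/M}$. ∎

### 4.2 A hidden table

The second bound places a widened version of the table of [2, Appendix B] inside a region of mass $16\delta$. Put $\kappa=\lceil\log_2(1/\delta)\rceil$ and $T=1+(C-1)/(16\delta)$. Now let $B=2^s$ be the largest power of two not exceeding $9RT/40$. Since $R,C\ge9/4$, we have $1\le B\le G/\delta$ and $B=\Omega(G/\delta)$.

**Proposition 4.2.** *Let $r\ge2000\kappa$ be a power of two and $\ell\ge32$ an integer, with*

$$2+r(2\log_2r+s+\ell)\le n,\qquad (2B\ell)^{r^2}\le M.$$

*Then $Q_{\rm safe}=\Omega(B\ell r^2/\kappa)$. If $C=R$ and $\delta=1/16$, the hard guides are pointwise factor $R$.*

The proof is in Appendix A.

### 4.3 Proof of the characterization

*Proof of Theorem 1.1.* Section 2 proved (4). For the upper bound in (3), use exact identification, Theorem 3.1, or (4), according to which term attains $K$. If $K=\sqrt{GnM}$, then $M\le Gn^3/\delta^2$, so $\log(M/\delta)\le3\Lambda$.

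For the lower bound, let

$$r_*=\min\left\{\sqrt{\frac{\log M}{2\Lambda}},\ \frac n{100\Lambda}\right\}\ \ge\ \frac{\min\{\sqrt{\log M},n\}}{100\Lambda}.$$

Suppose $r_*\ge4000\kappa$. Let $r$ be the largest power of two not exceeding $r_*$, and put $\ell=\lceil n/(2r)\rceil\ge32$. Since $2\log_2r+s\le3\Lambda$ and $\Lambda\ge3$, the required length is at most $n/2+4r\Lambda\le n$. Since $\log(2B\ell)\le2\Lambda$, the class has at most $M$ members. Proposition 4.2 gives

$$Q_{\rm safe}=\Omega\left(\frac{Gn\min\{\sqrt{\log M},n\}}{\delta\,\kappa\Lambda}\right). \tag{17}$$

If $r_*<4000\kappa$, then $\min\{\sqrt{\log M},n\}=O(\kappa\Lambda)$. In this case $K=O(\kappa\Lambda)\min\{M,\sqrt{GnM},Gn/\delta\}$, and Proposition 4.1 suffices. ∎

*Proof of Corollary 1.2.* It is enough to prove the lower bound at $\delta=1/16$. In the first case above, (17) is $\Omega(K_0/\log(Gn))$. In the second, $K_0=O(\log(Gn))\min\{M,Gn\}$, and Proposition 4.1 gives $\Omega(\min\{M,Gn\})$. All the hard guides satisfy $h(A)\le R$, and they are pointwise factor $R$ when $C=R$.

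For safe and pointwise guides, the upper bound follows from (4) and exact identification. A guide with capacity at most $C$ and $h(A)\le R$ on all cuts is an $(R/\varepsilon,C/\varepsilon,\varepsilon)$-guide, by (6). Apply Theorem 2.1 with $\varepsilon=\delta/113$. ∎

## 5 Accuracy at each depth

Corollary 1.2 requires bounds on $\sum h$ and $\sum\mu^2/h$ over cuts of mixed depths. The same bounds over single depths do not suffice.

Call a guide *levelwise $\gamma$-accurate* if it satisfies (1), has the same prefix support as $\mu$, and satisfies

$$\sum_{|u|=t}h(u)\le1+\gamma,\qquad \sum_{|u|=t}\frac{\mu(u)^2}{h(u)}\le1+\gamma\qquad(0\le t\le n). \tag{18}$$

For $\gamma\le1$, the $\chi^2$-divergence of each depth marginal of $\mu$ from the normalized guide is then at most $3\gamma$. Such a bound is the average-case hypothesis of [3, Theorem 1.1].

**Theorem 5.1 (Levelwise guidance).** *For $0<\gamma\le1$ and $n\ge40/\gamma$, the worst-case cap at error $1/16$ under levelwise $\gamma$-accurate guidance is*

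$$\Omega(\min\{M,\gamma^2n^2\})\qquad\text{and}\qquad O(\min\{M,n^2\}).$$

For fixed $\gamma$, a class of only $n^2$ members is therefore as hard, up to a constant factor, as an unrestricted one.

*Proof.* Let $D$ be the largest power of two not exceeding $n/4$. Let $k\ge1$ be the largest integer with $2^k\le\min\{M,(\gamma D/3)^2\}$. For $\theta\in\{0,1\}^k$, a sample from $\mu_\theta$ consists of a uniform $y\in\{0,\dots,D-1\}$ in binary, then $y$ zeros, then a key drawn from $\frac12U_k+\frac12\delta_\theta$. This uses at most $D+3\log_2D\le n$ bits, and the rest are zeros.

At a positive-mass prefix that ends after $i$ key bits, with $1\le i<k$, set $h=2^{-i/2}/D$. Elsewhere set $h=\mu_\theta$. For fixed $y$ and $i$, the $2^i$ modified prefixes contribute at most $2^{i/2}/D$ to either sum in (18). At a fixed depth, each $i$ occurs for at most one $y$. Both sums are therefore at most

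$$1+\sum_{i<k}\frac{2^{i/2}}D\le1+\frac{3\cdot2^{k/2}}D\le1+\gamma.$$

An answer depends on $\theta$ only if the query contains a complete key, in which case it is one equality test. Accuracy requires $(q+1)2^{-k}\ge7/16$. Two targets are at distance $1/2$, so also $q\ge1$. Hence $q\ge7\cdot2^k/32$, which proves the lower bound.

For the upper bound, [2, Theorem C.1] applies to guides with (1) and the correct support. If the two sums in (18), added over all depths, are at most $A_1$ and $A_2$, it gives error $\delta$ with cap $\lceil4\lceil A_2/\delta^2\rceil A_1/\delta\rceil$. Here this is $O(n^2)$. Exact identification supplies the other term. ∎

## 6 The remaining gaps

The question in [1, Section 1.4] thus has two answers. The square-root dependence on $\log M$ survives when the guide is accurate on average over every cut. It fails when the guide is accurate on average only at each depth.

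We have not removed the logarithmic gaps in (3), and our lower bounds do not address $R$ or $C$ close to one. We do not know the rate when pointwise safety is combined with a capacity bound on single depths. As in [1, 2], the samplers enumerate the class and are efficient only in queries.

### 6.1 Related work

The outline of Section 2 is due to [1]: particles share a learner, are duplicated or pruned, and pass through a final rejection step. That learner eliminates candidates and relies on pointwise accuracy. Mausberg [2, Section 6] considers trimming where $\mu/h$ is large and explains why elimination then fails. We overcome this with the two-sided update (11), the phased discarding, and its analysis through Lemma 2.3. Class-free guarantees under average-case errors appear in [3, 4].

Several components are standard. The retention rule is a form of rejection control [5], and (11) has the form of the Prod update [6]. The altered run behind the coin is the size-biasing used for branching processes [7] and conditional particle filters [8]. Lemma 3.2 combines the majority technique of exact learning [9] with the thinning of [2, Section 3.2]. The sum over accuracy levels in Section 3 resembles randomized debiasing [10].

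The atom, the shared table, and the first-failure simulation are from [2]. We add the dependence on $R$, $C$, and $\delta$, and an analysis of the table that applies to rare output events.

## AI disclosure

This paper was written by Claude, an AI model. Its proofs have not been checked in a proof assistant.

## A Proof of the table bound

This appendix proves Proposition 4.2. A sampler needs to enter the hard region on only an $O(\delta)$ fraction of executions, and it may choose those on which its queries were unusually informative. A constant bound on the distance between transcripts is therefore insufficient. We instead bound their likelihood ratio outside an event of probability much smaller than $\delta$.

### A.1 The class and its guides

Put $\alpha=16\delta$ and $W=r^2$. An instance has a sign $\sigma\in\{\pm1\}$ and $W$ rows. Row $j$ has a location $I_j$ from (16) and a label $Y_j\in\{\pm1\}$, with $\sum_jY_j=2r\sigma$. There are at most $(2B\ell)^W$ instances.

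A block is a row address of $2\log_2r$ bits followed by $s+\ell$ bits. For $a\in\{\pm1\}$, define a measure on blocks by

$$w_a=\sum_j\delta_j\otimes\Big(\nu+\frac{5+aY_j}4\,\delta_{I_j}\Big).$$

Its total mass is $A_{a\sigma}$, where $A_\pm=A_0(1\pm\frac2{9r})$ and $A_0=9W/4$. The number $Z=A_+^r+A_-^r$ is the same for all instances.

The target gives mass $1-\alpha$ to $0^n$. It gives mass $(\alpha/Z)\prod_{t\le r}w_a(z_t)$ to the string $(1,a,z_1,\dots,z_r)$, with $a$ encoded by one bit and zeros as padding. Since $(A_+/A_-)^r\ge e^{4/9}>3/2$,

$$\mu(1,\sigma)\ge\tfrac35\alpha,\qquad \mu(1,-\sigma)\le\tfrac25\alpha. \tag{19}$$

Consider a prefix $u=(1,a,z_1,\dots,z_t,v)$, where $t<r$ and $v$ is a possibly empty incomplete block. Its mass is

$$\mu(u)=\frac\alpha Z\Big(\prod_{i\le t}w_a(z_i)\Big)\,w_a(v)\,A_{a\sigma}^{\,r-t-1}.$$

Define $h(u)$ by replacing $A_{a\sigma}$ with $A_0$ and treating $w_a(v)$ as follows.

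- If the address in $v$ is incomplete, use $9/4$ times the number of compatible rows.
- If $v=(j,v')$ with $\nu(v')>0$, use $3R/(4B)$.
- Otherwise leave $w_a(v)$ unchanged.

At every other prefix, set $h=\mu$.

**Lemma A.1 (Validity).** *These guides satisfy (1) and (2). They are pointwise factor $R$ if $C=R$ and $\delta=1/16$.*

*Proof.* We have $(1+\frac2{9r})^r\le e^{2/9}<4/3$ and $(1-\frac2{9r})^r\ge7/9$. Replacing $A_{a\sigma}$ therefore changes the mass by a factor in $[3/4,4/3]$.

Every row has mass $2$ or $5/2$, so the first rule contributes a further factor in $[9/10,9/8]$. Under the second rule, $1/B\le w_a(v)\le5/2$, and so

$$\frac1T\le\frac{9R}{40B}\le\frac{h(u)}{\mu(u)}\le R$$

whenever $\mu(u)>0$. Zero masses are preserved. Since $R,T\ge9/4$, all cases give $\mu/T\le h\le R\mu$.

The guide is exact outside the subtree of mass $\alpha$. Its capacity is thus at most $1-\alpha+\alpha T=C$. If $C=R$ and $\delta=1/16$, then $T=R$. ∎

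### A.2 Discovered rows

Let $\mathbb P_\sigma$ describe a run in which the labels are uniform subject to their sum, and the locations are uniform and independent of each other and of the labels.

Each answer is a known number times a product of factors $\frac{5+aY_j}4\mathbf 1\{I_j=x\}$, with the pairs $(j,x)$ determined by the query. We answer it by testing these equalities in order until one fails, skipping tests whose outcomes are already known. A success *discovers* the row and reveals its label. A sampler with cap $q$ thus makes at most $q$ failed tests.

Put $N=B\ell\ge32$ and $d=\lfloor W/(10^6\kappa)\rfloor\ge4\kappa$.

**Lemma A.2.** *If $q\le Nd/32$, then under either sign the probability of discovering at least $d$ rows is at most $\delta/100$.*

*Proof.* Given the labels and the history, the location of an undiscovered row is uniform on its nonexcluded values. A test in a row with fewer than $N/2$ earlier failures therefore succeeds with probability at most $2/N$. At most $2q/N\le d/16$ rows ever reach $N/2$ failures.

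The first $d$ discoveries, if they occur, lie among the first $q+d$ tests. At least $k=\lceil15d/16\rceil$ of them come from tests with conditional success probability at most $2/N$. Since $2(q+d)/N\le d/8$, this has probability at most

$$\binom{q+d}k\Big(\frac2N\Big)^k\le\Big(\frac{ed}{8k}\Big)^k\le\Big(\frac{2e}{15}\Big)^{15d/16}\le2^{-d}\le\delta^4\le\frac\delta{100}.\qquad∎$$

### A.3 A likelihood-ratio bound

**Lemma A.3.** *If $q\le Nd/32$, every output event $\mathcal E$ satisfies*

$$\mathbb P_+(\mathcal E)\le1.1\,\mathbb P_-(\mathcal E)+\delta/50.$$

*Proof.* Given the locations, the seed, and the history, the unrevealed labels are exchangeable. The revealed labels are thus successive draws without replacement from $W/2+\sigma r$ plus signs and $W/2-\sigma r$ minus signs. Generate the first $d$ draws $\xi$ in advance. The event that $\mathcal E$ occurs with fewer than $d$ discoveries is determined by $\xi$, the locations, and the seed. The last two are independent of $\xi$, with a law that does not depend on $\sigma$.

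Suppose $\xi$ has $p$ plus signs and $p'$ minus signs. If $p\le p'$, then $\mathbb P_+(\xi)\le\mathbb P_-(\xi)$. Otherwise, since $W/2-r-d\ge W/4$,

$$\frac{\mathbb P_+(\xi)}{\mathbb P_-(\xi)}=\prod_{i=p'}^{p-1}\frac{W/2+r-i}{W/2-r-i}\le e^{8(p-p')/r}.$$

The ratio is therefore at most $1.1$ whenever $p-p'\le r/100$.

Under $\mathbb P_+$, the mean of $p-p'$ is $2rd/W\le r/200$. By Hoeffding's inequality for sampling without replacement [11, Theorems 2 and 4], a sum of $d$ such signs exceeds its mean by $t$ with probability at most $e^{-t^2/(2d)}$. Hence

$$\mathbb P_+(p-p'>r/100)\le e^{-W/(80000d)}\le e^{-12\kappa}\le\delta/100.$$

Adding the exceptional probability from Lemma A.2 proves the claim. ∎

*Proof of Proposition 4.2.* Let $\mathcal E$ be the event that the output begins with $(1,+)$. By (19), a sampler with error at most $\delta$ on every instance has

$$\mathbb P_+(\mathcal E)\ge8.6\,\delta,\qquad \mathbb P_-(\mathcal E)\le7.4\,\delta.$$

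If $q\le Nd/32$, Lemma A.3 would give $8.6\,\delta\le8.16\,\delta$. Therefore $q>Nd/32=\Omega(B\ell r^2/\kappa)$. Lemma A.1 supplies the assertions about the guides. ∎
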